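# Optimizing Expectation with Guarantees at the Cost of One Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Guaranteed payoff optimization (GPO) asks for a policy in a partially observable Markov decision process (POMDP) whose discounted payoff is at least a threshold $t$ on every play, and whose expected payoff is as large as possible. The threshold alone poses a two-player discounted-sum game. We prove that optimizing the expectation as well adds only polynomial work. This holds for all MDPs, and for all posterior-deterministic POMDPs with observable rewards and a bounded number of initial states.

After solving one game, our algorithm runs in time polynomial in the input size and $1/\varepsilon$. Its policy never falls below $t$, and earns at least $1-\varepsilon$ times the best expectation possible under the same $t$. All numbers, including the discount factor, are written in binary. Earlier bounds were exponential in this encoding, even for MDPs. The game cannot be avoided, and dropping any one of the three structural hypotheses makes the problem NP-hard.

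## 1 Introduction

Planning under uncertainty is commonly posed as maximizing the expected discounted payoff of a POMDP. A good expectation, however, does not exclude a disastrous play. Chatterjee, Novotný, Pérez, Raskin and Žikelić [CNP+17] therefore introduced the GPO problem, in which every play must also reach a threshold $t$.

Their solution has two stages. The first solves a discounted-sum game to find the actions that keep the threshold within reach. The second optimizes the expectation over these actions by Monte Carlo search. The second stage comes with no bound on its running time, so the computational price of combining the two objectives was left undetermined.

Two obstacles stand in the way of a polynomial bound. First, the effective horizon $1/(1-\gamma)$ can be exponential in the encoding of the discount factor $\gamma$. A rounding error made at each step then accumulates exponentially many times. Such horizons arise when decisions are frequent and the important events are rare. Second, the optimal expectation is discontinuous in $t$, so no perturbation of the threshold is harmless in general.

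Our contributions are the following.

1. We give a fully polynomial-time approximation scheme for GPO that makes one call to a solver for discounted-sum games (Theorem 1). The threshold is unchanged, both for our policy and for the optimum it is compared with. The scheme covers all MDPs, and POMDPs in which the agent must learn which of a bounded number of hidden situations it is in.
2. We show that the call to the game solver is necessary, and that none of our structural hypotheses can be dropped unless $\mathrm{NP}=\mathrm{coNP}$ (Theorem 4).

**Related Works.** Optimizing an expectation under a worst-case constraint was studied for mean-payoff and shortest-path objectives in [BFRR14]. The closest earlier result is McMahan's approximation scheme for finite-horizon MDPs with an almost-sure constraint [McM24]. Its running time is polynomial in the horizon, so its discounted version is polynomial in $1/(1-\gamma)$. Ours is polynomial in the bit size of $\gamma$ and also handles hidden state.

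For the related threshold-probability objective in MDPs, the algorithms of [BCF+13, RRS15] relax the threshold. The algorithm of [BGR+26a] keeps it, but is pseudo-polynomial and needs $1/\gamma$ to be an integer. Posterior-deterministic POMDPs were introduced in [FGK+26], where their reachability value is shown to be approximable. They include multiple-environment MDPs [RS14]. We know of no earlier polynomial bound for binary $\gamma$ even with two environments and no guarantee.

Several of our tools have precedents. Linear programs that enforce flow conservation only against a few test functions appear in [SS85, LHPT08]. Smoothing Bellman inequalities by convolution is Krylov's method [Kry00]. Storing a monotone value function at the places where it grows by a fixed factor is standard in approximation schemes [HKL+14]. Our treatment of discontinuities resembles the finiteness argument for atoms of Markov chains in [BGR+26b]. What is new here is a way to refine a value function whose loss is paid once per bit of precision, rather than once per step of the play.

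## 2 Preliminaries

**Definition 1 (POMDPs).** A POMDP is a tuple $P=(S,\mathcal A,\delta,r,\mathcal Z,\mathcal O,\lambda)$. It has finite sets of states $S$, actions $\mathcal A$ and observations $\mathcal Z$, transition probabilities $\delta(s'\mid s,a)$, rewards $r(s,a)\ge0$, an observation function $\mathcal O:S\to\mathcal Z$, and an initial belief $\lambda$.

An *instance* consists of $P$, a discount factor $0<\gamma<1$ and a threshold $t$. All numbers are rational and written in binary. Negative rewards can be removed by adding a constant to all rewards. Our relative error then becomes an additive error of at most $\varepsilon(r_{\max}-r_{\min})/(1-\gamma)$.

**Policies & Values.** A policy $\sigma$ maps each history of actions and observations to a distribution on actions. The payoff of a play $s_0a_0s_1a_1\ldots$ is $\sum_j\gamma^jr(s_j,a_j)$. We write $\mathit{eVal}(\sigma)$ for its expectation, and $\mathit{wVal}(\sigma)$ for its infimum over the plays consistent with $\sigma$. Put
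$$\mathit{gVal}(t)=\sup\{\mathit{eVal}(\sigma):\mathit{wVal}(\sigma)\ge t\}.$$

**Observable Rewards & Future Values.** Rewards are *observable* if $r(s,a)$ depends only on $\mathcal O(s)$ and $a$, and all states of $\mathrm{Supp}(\lambda)$ have the same observation. For a belief support $B\subseteq S$, let $B_{a,o}$ be the set of $a$-successors of $B$ that have observation $o$. The *future value* $\mathit{fVal}(B)$ is the supremum of $\mathit{wVal}$ when the initial support is $B$.

By [CNP+17, Proposition 2], if rewards are observable, the future values of the reachable supports form the unique solution of
$$\mathit{fVal}(B)=\max_a\ \min_{o:\,B_{a,o}\neq\emptyset}\ \big(r(B,a)+\gamma\,\mathit{fVal}(B_{a,o})\big).\tag{1}$$
These are the equations of a discounted-sum game. The solution has bit size polynomial in the size of the game, and the associated decision problem is in $\mathrm{NP}\cap\mathrm{coNP}$ [ZP96].

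**Definition 2.** A POMDP is *posterior-deterministic* [FGK+26] if for all $s,a,o$ at most one state $s'$ satisfies $\delta(s'\mid s,a)>0$ and $\mathcal O(s')=o$. Its *width* is $|\mathrm{Supp}(\lambda)|$.

An MDP with a given initial state is posterior-deterministic of width 1. An MDP whose transition function is secretly drawn from $k$ candidates has width $k$. The mining robot of [CNP+17] has width 2. In width $k$ every reachable support has at most $k$ states, so the game (1) has polynomial size for fixed $k$. The set of reachable beliefs may still be infinite.

**Example 1.** Let $\gamma=1-2^{-n}$ and $t=1/8$. A robot can *stop*, which pays $1/4$ and ends the task. It can also *drill*, which pays nothing. With probability $2^{-n}$ drilling leads to a state worth $1$, and otherwise it changes nothing.

Drilling up to $j$ times and then stopping meets the threshold if $\gamma^j\ge1/2$. For the largest such $j$, the expectation tends to $7/16$ as $n\to\infty$. A policy with $M$ memory states that meets the threshold drills at most $M$ times, since otherwise it could repeat a memory cycle forever. Its expectation is at most $1/4+M2^{-n}$. Near-optimal policies therefore need exponentially many memory states.

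**Main Computational Question.** By Example 1, policies must be represented succinctly. A *controller* is a program that uses polynomially many bits of memory and polynomial time per step, and may draw uniform random integers. It defines a policy, namely the conditional law of its next action given the history.

In the *$\varepsilon$-GPO problem* we are given an instance with $t\le\mathit{fVal}(\mathrm{Supp}(\lambda))$, and $\varepsilon\in(0,1)$. We must output a controller $\sigma$ and a number $v$ with
$$\mathit{wVal}(\sigma)\ge t\qquad\text{and}\qquad \mathit{eVal}(\sigma)\ge v\ge(1-\varepsilon)\,\mathit{gVal}(t).$$

**Theorem 1.** *Fix $k$. For posterior-deterministic POMDPs of width at most $k$ with observable rewards, a deterministic algorithm that is given the solution of (1) solves the $\varepsilon$-GPO problem in time polynomial in the size of the instance and $1/\varepsilon$.*

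From now on $k$ is fixed, except in Theorem 4(c).

## 3 Policies and Budgets

We restate the problem so that the guarantee becomes a local condition on one number, the *budget*.

**Definition 3 (Budget processes).** A budget process has $k$ *environments*, a finite set $Q$ of states, and parameters $\kappa,\tau\in(0,1]$ and $U\ge1$. Each state has a finite set of actions. An action $a$ has a *guard* $\theta_a\in[-U,U]$, a gain $r_a\in[0,\kappa]$, and finitely many outcomes. An outcome $o$ has

- a target state $q_o$;
- a budget map $f_o(x)=\beta_ox+c_o$ with $\beta_o\ge1$;
- a vector $p_o\in[0,1]^k$ of probabilities.

The outcomes of each action satisfy $\sum_op_{o,i}\le1-\kappa$ for every $i$. All data are rational.

A *configuration* is a pair $(q,x)\in Q\times\mathbb R$. A strategy sees the outcomes but not the environment, and may randomize. At each step it either *quits* and gains $\tau$, or plays an action $a$ and gains $r_a$. In environment $i$, outcome $o$ then occurs with probability $p_{o,i}$ and leads to $(q_o,f_o(x))$. With the remaining probability the run ends.

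A strategy is *admissible* from $(q,x)$ if, whatever the outcomes and its random choices, it plays an action $a$ only when the budget is at least $\theta_a$. We require of a budget process that all strategies are admissible from budgets $x\ge U$.

**Values.** Let $\mathit{val}(\pi)\in[0,1]^k$ list the expected total gains of a strategy $\pi$ in the $k$ environments. For weights $w\in\mathbb R_{\ge0}^k$ put $|w|=\sum_iw_i$ and
$$V(q,x,w)=\sup\{w\cdot\mathit{val}(\pi):\pi\text{ is admissible from }(q,x)\}.$$
The function $V$ is nondecreasing in $x$ and $w$, and positively homogeneous in $w$. It satisfies $\tau|w|\le V(q,x,w)\le|w|$ and $V(q,x,w+w')\le V(q,x,w)+|w'|$. Splitting a strategy after its first step gives
$$V(q,x,w)=\max\Big\{\tau|w|,\ \max_{a:\,\theta_a\le x}\Big(r_a|w|+\sum_oV\big(q_o,f_o(x),p_o\circ w\big)\Big)\Big\},\tag{2}$$
where $\circ$ is the componentwise product.

**Proposition 1.** *Take an instance as in Theorem 1, scaled so that $r\le1-\gamma$, and a rational $\tau\in(0,1]$. From the solution of (1) we can construct in polynomial time a budget process with quitting gain $\tau$, and a state $q_0$, such that:*

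*(a) $\mathit{gVal}(t)\le V(q_0,-t,\lambda)$;*

*(b) every controller $\pi$ admissible from $(q_0,-t)$ yields a controller $\sigma$ for $P$ with $\mathit{wVal}(\sigma)\ge t$ and $\mathit{eVal}(\sigma)\ge\lambda\cdot\mathit{val}(\pi)-\tau$.*

The environments are the initial states. The budget is the negative of the remaining distance to the threshold used in [CNP+17], and the guards describe their allowed actions. The proof is in Appendix A.

**Few Weight Vectors Suffice.** For $\eta\in(0,1)$, let $J_\eta$ be the least integer with $(1+\eta)^{-J_\eta}\le\eta\tau/k$. Let $W_\eta$ be the set of vectors with largest entry $1$ and all entries in
$$\{0\}\cup\{(1+\eta)^{-j}:0\le j\le J_\eta\}.$$
The *rounding* of $w\ne0$ is the vector $u\in W_\eta$ obtained by rounding each entry of $w/\|w\|_\infty$ down into this set.

**Lemma 1.** *If $u$ is the rounding of $w$ and $c=\|w\|_\infty$, then $cu\le w$ and $V(q,x,w)\le(1+\eta)^2c\,V(q,x,u)$.*

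*Proof.* The first claim is immediate. For the second, $w\le(1+\eta)cu+w'$ for some $w'\ge0$ with $|w'|\le c\eta\tau\le c\eta V(q,x,u)$. ∎

## 4 Computing Values

In this section we allow ourselves an exponentially small amount $\xi$ of extra budget. Section 5 removes it.

**Libraries.** A *library* is a finite list of entries $(q,x,u,v,\pi)$. Here $u$ is a nonzero weight vector, and $\pi$ is a controller admissible from $(q,x)$ with $u\cdot\mathit{val}(\pi)\ge v\ge0$. A controller may hand over to the controller of an earlier entry. The library defines
$$L(q,x,w)=\max\Big\{\tau|w|,\ \max_{(q,x',u,v,\pi):\ x'\le x}\ v\cdot\min_{i:\,u_i>0}\frac{w_i}{u_i}\Big\}.$$
Like $V$, this function is nondecreasing in $x$ and $w$, and homogeneous in $w$. The term attaining the maximum provides a *witness*: a controller admissible from $(q,x)$ whose $w$-weighted gain is at least $L(q,x,w)$. In particular $L\le V$.

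**Theorem 2.** *Given a budget process and $\xi,\varepsilon\in(0,1)$, we can compute a library with*
$$V(q,x,w)\le(1+\varepsilon)\,L(q,x+\xi,w)\qquad\text{for all }q,x,w,$$
*in time polynomial in the size of the process, $\log(1/\xi)$ and $1/\varepsilon$.*

One library thus describes the whole trade-off between guarantee and expectation, for all priors at once.

**Parameters.** Let $n$ be an integer at least as large as the bit size of the process, $\log_2(1/\xi)$, $1/\varepsilon$, and a sufficiently large constant depending on $k$. Then $\kappa$, $\tau$ and all nonzero probabilities are at least $2^{-n}$, and $U\le2^n$. Put
$$\eta=n^{-4},\qquad\alpha=1+\eta,\qquad d=10n,\qquad R=3d+4,\qquad D=4R+4.$$
Write $J=J_\eta=O(n^5)$ and $W=W_\eta$.

**Repairing a Library.** The main step improves a library that is already accurate outside a few cells of length $h$.

**Lemma 2.** *Let $1\le m\le k$, let $h>0$ be rational, let $X\subset h\mathbb Z$ be finite, and let $\Lambda\ge1$. Suppose that a library satisfies*
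$$V(q,x,u)\le\Lambda\,L(q,x+h,u)\tag{3}$$
*for all $q\in Q$, $x\in\mathbb R$ and $u\in W$ such that*

*(i) $u$ has fewer than $m$ positive entries, or*

*(ii) $u$ has $m$ positive entries and $h\lceil x/h\rceil\notin X$.*

*Then in polynomial time we can add at most $|Q||X||W|$ entries, after which*
$$V(q,x,u)\le\alpha^D\Lambda\,L\big(q,x+(D-1)h,u\big)$$
*for all $q\in Q$, all $x\in X$, and all $u\in W$ with $m$ positive entries. If every budget map is the identity, case (ii) of the hypothesis is not needed.*

The proof, in Appendix B, has three ideas.

First, we make every transition a translation. Beliefs move by translations in log-likelihood coordinates. So does the budget, if the interest $(\beta_o-1)x$ is computed on a rounded amount.

Second, a translation usually misses the grid. We distribute it over grid points using high-order interpolation weights, some of which are negative. The result is not an MDP, but we can still write its linear program for nonnegative flows.

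Third, smoothing makes true and interpolated translations exponentially close. Smoothing the flow of an optimal strategy therefore gives a solution of the linear program. Conversely, smoothing a solution gives the flow of an actual strategy, up to an exponentially small error. In both directions, one random shift made at the start serves for the entire run.

**From Coarse to Fine.** For fixed $q$ and $u$, the function $L(q,\cdot,u)$ can grow by a factor $\alpha$ at most $J$ times. At every scale $h$, only polynomially many cells can therefore need repair. We repair them, halve $h$, and repeat. This proves Theorem 2 (Appendix C).

## 5 Solving the GPO Problem

**Critical Configurations.** The extra budget $\xi$ matters only near large jumps of $V$. Monotonicity bounds the number of separated large jumps independently of $\xi$. On the other hand, distinct budgets reached after few steps are separated, because their denominators are bounded. For small enough $\xi$, a search that follows only configurations near large jumps must therefore close up after polynomially many steps. We track those configurations exactly, and give up $\xi$ when we leave them. Appendix D turns this into the following result.

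**Theorem 3.** *Given a budget process, a rational configuration $(q_0,x_0)$, rational weights $w_0$ and $\varepsilon\in(0,1)$, we can compute a controller $\pi$ admissible from $(q_0,x_0)$ and a number $v$ with*
$$w_0\cdot\mathit{val}(\pi)\ge v\ge(1-\varepsilon)V(q_0,x_0,w_0),$$
*in time polynomial in the input size and $1/\varepsilon$.*

*Proof of Theorem 1.* Scale the rewards and the threshold so that $r\le1-\gamma$. If $t>0$, put $\tau_0=t$, so that $\mathit{gVal}(t)\ge\tau_0$.

If $t\le0$, every policy meets the threshold. Let $\tau_0$ be the product of the least positive initial probability, the least positive reward, and $(\gamma\delta_{\min})^{|S|}$, where $\delta_{\min}$ is the least positive transition probability. (If all rewards vanish, the problem is trivial.) Playing the actions of a shortest path to a positive reward shows that $\mathit{gVal}(t)$ is either $0$ or at least $\tau_0$.

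Apply Proposition 1 with $\tau=\varepsilon\tau_0/2$, and then Theorem 3 with accuracy $\varepsilon/2$, obtaining a number $v'$. The resulting controller meets the threshold. Its expectation is at least $v=\max\{0,v'-\tau\}$, and $v\ge(1-\varepsilon)\mathit{gVal}(t)$. ∎

## 6 Lower Bounds

**Theorem 4.** *(a) Deciding discounted-sum games reduces in polynomial time to the $\frac12$-GPO problem for MDPs.*

*Moreover, the $\varepsilon$-GPO problem is NP-hard in each of the following cases:*

*(b) for MDPs, when $\varepsilon$ is given in binary;*

*(c) for posterior-deterministic POMDPs with observable rewards and unbounded width, when $1/\varepsilon$ is given in unary;*

*(d) for posterior-deterministic POMDPs of width 2 with unobservable rewards, when $\varepsilon=\frac12$;*

*(e) for POMDPs with observable rewards whose reachable belief supports have at most two states, when $\varepsilon=\frac12$.*

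The proof is in Appendix E. By (a) and Theorem 1, approximate GPO on our class is polynomial-time equivalent to solving discounted-sum games. In cases (b)–(e), a polynomial-time algorithm with an oracle for these games would imply $\mathrm{NP}=\mathrm{coNP}$.

## 7 Discussion

For MDPs, and for posterior-deterministic POMDPs of bounded width with observable rewards, the preprocessing game of [CNP+17] is the only obstacle to polynomial-time approximation of GPO. The horizon, the infinitely many beliefs and the discontinuities in the threshold together add only polynomial overhead.

This is a complexity result. Our polynomial has degree $O(k^2)$ with large constants, and we have not implemented the algorithm.

# Technical Appendix

## A Formal Proof of Proposition 1

**The process.** We may assume that $\mathrm{Supp}(\lambda)=\{s^1,\dots,s^k\}$. States are tuples $q\in(S\cup\{\bot\})^k$. The entry $q_i$ is the current state if the play began in $s^i$, and is $\bot$ if the history excludes $s^i$. Posterior-determinism makes this well defined. We keep the tuples reachable from $q_0=(s^1,\dots,s^k)$. The entries of $q$ other than $\bot$ form the belief support $B$.

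The actions at $q$ are copies of those of $P$. The outcomes of $a$ are the observations $o$ with $B_{a,o}\ne\emptyset$, and $q_o$ is the updated tuple. Put $r_a=r(B,a)$ and
$$p_{o,i}=\gamma\,\delta\big((q_o)_i\mid q_i,a\big),\qquad f_o(x)=\frac{x+r_a}{\gamma},\qquad\theta_a=-r_a-\gamma\min_o\mathit{fVal}(B_{a,o}),$$
where $p_{o,i}=0$ if $(q_o)_i=\bot$. Take $\kappa=1-\gamma$ and $U=1$. The guards lie in $[-1,0]$, and nonnegative budgets stay nonnegative, so this is a budget process.

Start from budget $-t$. The budget $x_j$ after $j$ steps satisfies
$$\sum_{l<j}\gamma^lr(s_l,a_l)=t+\gamma^jx_j.\tag{4}$$
The factor $\gamma$ in $p_o$ turns the $\lambda$-weighted gain from actions into the expected discounted reward from those actions.

**Part (a).** Let $\mathit{wVal}(\sigma)\ge t$. Suppose that, after a consistent history, $\sigma$ can play $a$ at a budget $x<\theta_a$. Then some outcome $o$ has $\mathit{fVal}(B_{a,o})<-f_o(x)$. The continuation of $\sigma$ therefore has a consistent play of payoff less than $-f_o(x)$ from some state of $B_{a,o}$. That state ends a consistent path with the given history followed by $a,o$. By (4), the concatenated play has payoff less than $t$, a contradiction.

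Hence $\sigma$ is an admissible strategy that never quits, and $\mathit{eVal}(\sigma)\le V(q_0,-t,\lambda)$.

**Part (b).** Follow $\pi$ until it quits, and afterwards play actions attaining the maximum in (1). The inequality $x\ge-\mathit{fVal}(B)$ holds initially, and holds again after any action whose guard is met. A maximizing action in (1) has guard $-\mathit{fVal}(B)$, so all guards continue to be met after quitting.

Thus $x_j\ge-1$ along every consistent play, and (4) gives a payoff of at least $t$. The rewards after quitting are nonnegative, so we lose at most the quitting gain $\tau$. ∎

## B Formal Proof of Lemma 2

Distances in $\mathbb R^m$ are measured in the maximum norm. Put $\zeta=2^{-9n}$.

### B.1 The smoothing kernel

**Claim 1.** *There are a function $K:\mathbb R^m\to[0,1]$ and real weights $\omega_\Delta(j)$, for $\Delta\in\mathbb R^m$ and $j\in\mathbb Z^m$, with the following properties.*

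1. *$K(y)=0$ if $\|y\|_\infty>R$, and $\omega_\Delta(j)=0$ if $\|j-\Delta\|_\infty>d$.*
2. *The values of $K$ on any coset of $\mathbb Z^m$ sum to $1$.*
3. *For every $\Delta$ and every coset $C$ of $\mathbb Z^m$,*
$$\sum_{y\in C}\Big|K(y-\Delta)-\sum_j\omega_\Delta(j)K(y-j)\Big|\le\zeta.\tag{5}$$
4. *At rational arguments, $K$ and $\omega$ are rational and computable in polynomial time.*

*Proof.* First let $m=1$. Let $K$ be the density of a sum of $d+2$ independent variables uniform on $[-2,2]$. It is $d$ times continuously differentiable, at most $1/4$, and supported on $[-2d-4,2d+4]$. Explicitly,
$$K(y)=\frac{4^{-(d+2)}}{(d+1)!}\sum_{l=0}^{d+2}(-1)^l\binom{d+2}{l}\max\{0,\,y+2d+4-4l\}^{d+1}.$$
The integer translates of the uniform density sum to $1$ almost everywhere. Convolving this identity gives property 2.

The convolution of a function $\psi$ with the uniform density has derivative $(\psi(y+2)-\psi(y-2))/4$. Applying this $d$ times gives $|K^{(d)}|\le2^{-d}$.

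Let $\omega_\Delta$ be the Lagrange weights for interpolating at $\Delta$ from the nodes $\lfloor\Delta\rfloor,\dots,\lfloor\Delta\rfloor+d-1$. The product of $|\Delta-j|$ over these nodes is at most $d!$. The Lagrange remainder formula, applied to $z\mapsto K(y-z)$, therefore bounds each term of (5) by $2^{-d}$. The term vanishes when $|y-\Delta|>R$.

For general $m$, take products over the coordinates. The one-dimensional factors and their interpolants have absolute value at most $1$, so each term of (5) is at most $m2^{-d}$. At most $(2R+1)^m$ terms are nonzero, and $m(2R+1)^m2^{-10n}\le\zeta$ for large $n$. ∎

### B.2 Transitions as translations

Fix $q_0\in Q$, $x_0\in X$, and $u_0\in W$ with $m$ positive entries. We construct one library entry for this triple. Until B.6, $L$ denotes the given library.

Renumber the environments so that the first $m$ entries of $u_0$ are positive and the first equals $1$. A point $z\in\mathbb R^m$ stands for the budget $hz_1$ and the weights
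$$w(z)=(1,\alpha^{z_2},\dots,\alpha^{z_m},0,\dots,0).$$
Let $z^0\in\mathbb Z^m$ be the point that stands for $x_0$ and $u_0$.

An outcome is *regular* if $p_{o,i}>0$ for all $i\le m$, and *singular* otherwise. A *move* at $q$ is a pair $(a,\ell)$, where $a$ is an action at $q$, $\ell\in X$ and $\ell\ge\theta_a$.

Choose an integer $N\ge2^{6n}$ of polynomial bit size such that all $Nc_o/h$ and $N\beta_o$ are integers. Let $Y=(N^{-1}\mathbb Z)^m$. For each regular $o$ and each $\ell\in X$, compute $\Delta=\Delta(o,\ell)\in Y$ with
$$h\Delta_1=c_o+(\beta_o-1)\ell,\qquad0\le\log_\alpha\frac{p_{o,i}}{p_{o,1}}-\Delta_i\le\frac2N\quad(2\le i\le m).$$
Then, for all $x$ and $z$,
$$f_o(x)-(x+h\Delta_1)=(\beta_o-1)(x-\ell),\tag{6}$$
$$(1-2/N)\,p_o\circ w(z)\ \le\ p_{o,1}\,w(z+\Delta)\ \le\ p_o\circ w(z).\tag{7}$$

Call $z$ *active* if $h\lceil z_1\rceil\in X$ and $|z_i|\le J$ for all $i\ge2$. The point $z^0$ is active. Let $Z$ consist of the active points and their translates by a single vector $\Delta(o,\ell)$. Let $G$ be the set of integer points within distance $R$ of $Z$. It has polynomial size, since $Z$ is a union of polynomially many boxes with sides of polynomial length.

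We have $\alpha^J\le2k/(\eta\tau)$, $\alpha^R\le2$, and $\alpha^{\Delta_i}\le2^n$ for $i\ge2$. Hence
$$|w(z)|\le2^{3n}\qquad\text{for }z\in Z\cup G.\tag{8}$$

### B.3 The linear program

A *choice* $\chi$ is a move or the symbol $\mathrm{stop}$. Define
$$\varphi(q,x,w,\mathrm{stop})=L(q,x,w),\qquad\varphi(q,x,w,(a,\ell))=r_a|w|+\sum_{o\text{ singular}}L\big(q_o,f_o(x),p_o\circ w\big).$$
This function is nondecreasing in $x$ and $w$, homogeneous in $w$, and lies in $[0,|w|]$.

For $g\in G$ put $x(g)=h(g_1+R+1)$. For each $q\in Q$ and $g\in G$ there is a variable $\mu(q,g,\chi)\ge0$ for $\chi=\mathrm{stop}$, and one for each move $\chi=(a,\ell)$ at $q$ with $\ell\le x(g)$. The *imbalance* at $(q,g)\in Q\times\mathbb Z^m$ is
$$e(q,g)=\sum_\chi\mu(q,g,\chi)-[q=q_0]\,K(g-z^0)-\sum\mu(q',g',(a,\ell))\,p_{o,1}\,\omega_{\Delta(o,\ell)}(g-g').$$
The last sum ranges over all move variables and all regular outcomes $o$ of $a$ with $q_o=q$. Only polynomially many imbalances can be nonzero. Consider the problem
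$$\text{maximize }\sum\mu(q,g,\chi)\,\varphi\big(q,x(g),w(g),\chi\big)\quad\text{subject to}\quad\sum\mu\le\frac1\kappa,\qquad\sum|e|\le\frac\zeta\kappa.$$
With auxiliary variables for the absolute values, this is a rational linear program of polynomial size. Let $\mathrm{OPT}$ be its optimum.

### B.4 From the value function to a solution

**Claim 2.** *The program is feasible, and $V(q_0,x_0,u_0)\le\alpha^{R+2}\Lambda\,\mathrm{OPT}+\eta\tau$.*

*Proof.* We define a terminating Markov chain on $Q\times Y$, started at $(q_0,z^0)$. At $(q,z)$, write $x=hz_1$, $w=w(z)$ and $\Phi(q,z)=V(q,x,w)$.

- If $z$ is not active, or quitting attains the maximum in (2), the chain chooses $\mathrm{stop}$ and ends.
- Otherwise it chooses $(a,\ell)$, where $a$ attains the maximum in (2) and $\ell=h\lceil z_1\rceil$. This is a move, since $\ell\ge x\ge\theta_a$. For each regular outcome $o$, the chain goes to $(q_o,z+\Delta(o,\ell))$ with probability $p_{o,1}$. With the remaining probability it ends.

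The chain stays in $Q\times Z$. Let $\nu(q,z,\chi)$ be the expected number of visits to $(q,z)$ with choice $\chi$. The total mass of $\nu$ is at most $1/\kappa$.

*The value of the chain.* By Lemma 1, whenever (3) applies at $(q',x')$ to the rounding of a vector $w'$, we have
$$V(q',x',w')\le\alpha^2\Lambda\,L(q',x'+h,w').$$
This covers every $w'$ with fewer than $m$ positive entries, and hence all singular outcomes. It also covers every inactive point. Indeed, either $h\lceil z_1\rceil\notin X$, or some $|z_i|>J$ and rounding removes a positive entry. If all budget maps are the identity, then $z_1$ never changes, so case (ii) is never used.

At a stop we therefore have $\Phi(q,z)\le\alpha^2\Lambda\,\varphi(q,x+h,w,\mathrm{stop})$. When the stop is due to quitting, this follows from $L\ge\tau|w|$.

At a move $\chi$, we have $f_o(x)+h\le f_o(x+h)$ for every outcome. For regular outcomes, (6) and $x\le\ell$ give $f_o(x)\le x+h\Delta_1$. Combining these facts with (2) and (7),
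$$\Phi(q,z)\le\alpha^2\Lambda\,\varphi(q,x+h,w,\chi)+\sum_{o\text{ regular}}p_{o,1}\,\Phi\big(q_o,z+\Delta(o,\ell)\big)+\frac{2|w|}N.$$
By (8), $\Phi$ is bounded on the chain, and the chain survives $j$ steps with probability at most $(1-\kappa)^j$. Summing these inequalities along the chain gives
$$V(q_0,x_0,u_0)\le\alpha^2\Lambda\sum\nu(q,z,\chi)\,\varphi\big(q,hz_1+h,w(z),\chi\big)+\frac{2^{3n+1}}{N\kappa}.\tag{9}$$
The last term is at most $2^{1-2n}\le\eta\tau$.

*Smoothing.* Put
$$\mu(q,g,\chi)=\sum_z\nu(q,z,\chi)K(g-z).$$
If a term is nonzero, then $g$ is within distance $R$ of $z$. Thus $g\in G$, $x(g)\ge hz_1+h$ and $w(z)\le\alpha^Rw(g)$. In particular $h\lceil z_1\rceil\le x(g)$, so only existing variables are used.

By property 2 of Claim 1, $\mu$ and $\nu$ have the same mass, and the sum in (9) is at most $\alpha^R$ times the objective value of $\mu$. Finally, $\nu$ conserves flow exactly, so
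$$e(q,g)=\sum\nu(q',z',(a,\ell))\,p_{o,1}\Big(K(g-z'-\Delta)-\sum_j\omega_\Delta(j)K(g-z'-j)\Big),$$
where $\Delta=\Delta(o,\ell)$ and $o$ ranges over the regular outcomes of $a$ with $q_o=q$. By (5), $\sum|e|\le\zeta/\kappa$. ∎

### B.5 From a solution to a controller

**Claim 3.** *An optimal solution $\mu$ yields a controller $\pi$, admissible from $(q_0,x_0+(4R+1)h)$, with*
$$u_0\cdot\mathit{val}(\pi)\ge\alpha^{-3R}\big(\mathrm{OPT}-2^{1-4n}\big).$$

*Proof.* By Claim 1, $\widetilde K=N^{-m}K$ is a probability distribution on $Y$. To sample it, pick a uniform coset of $\mathbb Z^m$ in $Y$, and then a point of that coset with the probabilities given by $K$. For $y\in Y$ put
$$F(q,y)=\sum_{g,\chi}\mu(q,g,\chi)\,\widetilde K(y-g).$$

*The controller.* It stores the state $q$ and a point $y\in Y$. Initially it draws $g\in\mathbb Z^m$ with probability $K(g-z^0)$, and then $y=y^0$ with probability $\widetilde K(y^0-g)$. Thus $y^0$ is within distance $2R$ of $z^0$.

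At $(q,y)$ it quits if $F(q,y)=0$. Otherwise it draws $(g,\chi)$ with probability $\mu(q,g,\chi)\widetilde K(y-g)/F(q,y)$, so that $g$ is within distance $R$ of $y$. It then acts as follows.

- If $\chi=\mathrm{stop}$, it hands over to the witness for $L(q,x(g),w(g))$.
- If $\chi=(a,\ell)$, it plays $a$. After a regular outcome $o$ it continues from $(q_o,y+\Delta(o,\ell))$. After a singular outcome it hands over to the witness for $L(q_o,f_o(x(g)),p_o\circ w(g))$.

The point $y$ has polynomial bit size, because the controller quits as soon as $y$ is farther than $R$ from $G$.

*Admissibility.* Until the handover, the true budget $x$ satisfies
$$x\ge h(y_1+2R+1).$$
This holds initially. It implies $x\ge x(g)$, and for a move it implies $x\ge\ell\ge\theta_a$. So the guard is met, and every witness used is admissible. By (6) we have $f_o(x)\ge x+h\Delta_1$, which preserves the invariant. No approximation enters this argument.

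*The flow of the controller.* Let $\iota$ be the law of $(q_0,y^0)$. Let $\Pi$ be the substochastic matrix on $Q\times Y$ that describes, in environment 1, a move followed by a regular outcome. Its row sums are at most $1-\kappa$. The expected numbers of visits before the handover are $F^*=\iota\sum_{j\ge0}\Pi^j$.

Multiply the definition of $e(q,g)$ by $\widetilde K(y-g)$ and sum over $g$. This expresses $F(q,y)$ as $\iota(q,y)$, plus a smoothed imbalance, plus
$$\sum\mu(q',g',(a,\ell))\,p_{o,1}\sum_j\omega_\Delta(j)\,\widetilde K(y-g'-j).$$
Replacing the inner sum by $\widetilde K(y-g'-\Delta)$ gives exactly $(F\Pi)(q,y)$. Apply (5) to each of the $N^m$ cosets in $Y$, and use the two constraints of the program. We get $\|F-\iota-F\Pi\|_1\le2\zeta/\kappa$. Since $F-F^*=(F-\iota-F\Pi)\sum_j\Pi^j$, it follows that
$$\|F-F^*\|_1\le2\zeta/\kappa^2.$$

Credit the controller with $\varphi(q,x(g),w(g),\chi)$ at each draw. The mean credit at $(q,y)$ lies in $[0,2^{3n}]$ by (8); we take it to be $0$ if $F(q,y)=0$. Summing it against $F$ gives $\mathrm{OPT}$. Summing it against $F^*$ gives the expected total credit in environment 1. That expectation is therefore at least
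$$\mathrm{OPT}-2^{3n+1}\zeta/\kappa^2\ \ge\ \mathrm{OPT}-2^{1-4n}.$$

*The gain of the controller.* Consider a finite run with regular outcomes $o_1,\dots,o_j$, including its random draws, that ends with the draw $(g,\chi)$ at $(q,y)$. For $i\le m$, its probability in environment $i$, multiplied by $u_{0,i}$, equals its probability in environment 1 multiplied by
$$\widehat w_i=u_{0,i}\prod_{l\le j}\frac{p_{o_l,i}}{p_{o_l,1}}.$$
We have $\widehat w_1=1$. The logarithms in $\Delta$ were rounded down, so for $2\le i\le m$,
$$\widehat w_i\ge\alpha^{z_i^0+y_i-y_i^0}\ge\alpha^{g_i-3R}.$$
Thus $\widehat w\ge\alpha^{-3R}w(g)$. By the defining property of witnesses, the $\widehat w$-weighted gain of this step, including everything gained after a handover at this step, is at least $\alpha^{-3R}$ times the credit. Summing over all such runs proves the claim. ∎

### B.6 Conclusion

Let $v$ be the bound of Claim 3 rounded down to a multiple of $2^{-3n}$, or $0$ if that bound is negative. Add the entry $(q_0,x_0+(D-1)h,u_0,v,\pi)$. It is valid because $D-1\ge4R+1$.

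Let $L'$ be the new value of the library at $(q_0,x_0+(D-1)h,u_0)$. Then $L'\ge\max\{v,\tau\}$. Since $2^{-3n}+2^{1-4n}\le\eta\tau$, we have $\mathrm{OPT}\le\alpha^{3R+1}L'$. Claim 2 now gives
$$V(q_0,x_0,u_0)\le\alpha^{4R+3}\Lambda L'+\eta L'\le\alpha^D\Lambda L'.\qquad∎$$

## C Formal Proof of Theorem 2

Call a library *$(m,\xi',\Lambda)$-accurate* if $V(q,x,u)\le\Lambda L(q,x+\xi',u)$ for all $q$, all $x$, and all $u\in W$ with at most $m$ positive entries. Accuracy is preserved when we add entries or increase $\xi'$ or $\Lambda$. For $m=0$ the condition is empty.

**The initial library.** Form an auxiliary process by setting all guards to $0$ and all budget maps to the identity. Its value $V^\circ$ equals $\tau|w|$ for $x<0$, and does not depend on $x$ for $x\ge0$. Accuracy for this process need therefore be checked only at $x=0$.

Starting from the empty library, apply Lemma 2 for $m=1,\dots,k$, with $X=\{0\}$ and $h=D^{m-1}$. By induction, the library is $(m,D^m,\alpha^{mD})$-accurate for the auxiliary process after step $m$.

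Now relabel every entry with budget $U$, leaving the behaviour of its controller unchanged. This gives a library for the original process, in which all strategies are admissible from budget $U$. We have $V(q,x,w)\le V^\circ(q,0,w)$ for all $x$, and $V(q,x,w)=\tau|w|$ for $x<-U$. So the library is $(k,2U,\alpha^{kD})$-accurate.

**One round.** Suppose the library is both $(m,2Dh,\Lambda)$-accurate and $(m-1,h,\Lambda)$-accurate. Put
$$X=\{\ell\in h\mathbb Z:\ L(q,\ell+2Dh,u)>\alpha L(q,\ell,u)\text{ for some }q\in Q,\ u\in W\}.$$
Fix $q$, $u$ and the residue of $\ell/h$ modulo $2D$. The intervals $[\ell,\ell+2Dh]$ then have disjoint interiors, while $L(q,\cdot,u)$ grows in total by a factor of at most $1/\tau\le\alpha^J$. Hence
$$|X|\le2DJ|Q||W|.$$
Every element of $X$ lies at most $2Dh$ below the budget of some entry, so we can list $X$ in polynomial time.

Let $u\in W$ have $m$ positive entries, and let $\ell=h\lceil x/h\rceil$. If $\ell\notin X$, then
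$$V(q,x,u)\le\Lambda L(q,\ell+2Dh,u)\le\alpha\Lambda L(q,\ell,u)\le\alpha\Lambda L(q,x+h,u).$$
So Lemma 2 applies with $\alpha\Lambda$ in place of $\Lambda$. If $\ell\in X$, the enlarged library satisfies
$$V(q,x,u)\le V(q,\ell,u)\le\alpha^{D+1}\Lambda L(q,x+Dh,u).$$
The enlarged library is therefore $(m,Dh,\alpha^{D+1}\Lambda)$-accurate.

**The schedule.** Put $h_m=2^{-(k+2-m)n}$. For $m=1,\dots,k$, perform rounds with $h=2^n,2^{n-1},\dots,h_m$. The first hypothesis of a round comes from the previous round, or from the initial library when $h=2^n$. The second holds because $Dh_{m-1}\le h_m$.

There are $O(n)$ rounds, and $Dh_k\le2^{-n}\le\xi$. The final library is thus $(k,\xi,\alpha^{O(n^2)})$-accurate. Lemma 1 extends the bound to all weights at the cost of a factor $\alpha^2$. As $\alpha=1+n^{-4}$, the total factor is at most $1+1/n\le1+\varepsilon$ for large $n$.

**Running time.** The bound on $|X|$ does not depend on the library. Stored values are multiples of $2^{-3n}$ in $[0,k]$. Stored budgets are $U$ or multiples of $h_1$, and their largest absolute value grows by $O(Dh)$ in a round. So the sizes of the linear programs do not compound from round to round, and the total time is $n^{O(k)}$.

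A running controller stores only its current entry, $q$ and $y$. Handovers go to earlier entries, so there are polynomially many of them. ∎

## D Formal Proof of Theorem 3

Put $\epsilon=\varepsilon/5$ and $T=|Q|\,|W_\epsilon|\,J_\epsilon$. Let $b$ be a common denominator of $x_0$ and all $\beta_o,c_o$, and put $\xi=\frac12b^{-(T+1)}$. Both $T$ and $\log(1/\xi)$ are polynomially bounded. Compute the library of Theorem 2 for $\xi$ and $\epsilon$.

Call $(q,x)$ *critical* if
$$L(q,x+\xi,u)>(1+\epsilon)L(q,x-\xi,u)\qquad\text{for some }u\in W_\epsilon.$$
This can be tested in polynomial time. If $(q,x)$ is not critical, then every $u\in W_\epsilon$ satisfies
$$V(q,x,u)\le(1+\epsilon)L(q,x+\xi,u)\le(1+\epsilon)^2V(q,x-\xi,u).$$
Lemma 1 then gives
$$V(q,x,w)\le(1+\epsilon)^4\,V(q,x-\xi,w)\qquad\text{for all }w.\tag{10}$$
If $(q_0,x_0)$ is not critical, it follows that $V(q_0,x_0,w_0)\le(1+\epsilon)^5L(q_0,x_0,w_0)$, and we return the witness. Assume from now on that it is critical.

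**The critical part is small.** Let $C$ be the set of configurations reachable from $(q_0,x_0)$ along paths that respect the guards and contain only critical configurations. We claim that $|C|\le T$.

Otherwise, take the first $T+1$ elements found by breadth-first search. They have depth at most $T$, so their budgets are multiples of $b^{-(T+1)}=2\xi$. For elements with the same state, the intervals $[x-\xi,x+\xi]$ thus have disjoint interiors. Each pair $(q,u)$ can make at most $J_\epsilon$ of them critical, because $L(q,\cdot,u)$ grows by a factor of at most $1/\tau$. This allows at most $T$ elements, a contradiction.

So $C$ can be computed in polynomial time, and its budgets have polynomial bit size.

**A second process.** Extend the process by a new state $\langle q,x\rangle$ for each $(q,x)\in C$. At this state, include a copy of each action $a$ of $q$ with $\theta_a\le x$. The copy has guard $0$ and the same gain and probabilities. Its outcome $o$ leads

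- to $\langle q_o,f_o(x)\rangle$, with the identity budget map, if $(q_o,f_o(x))\in C$;
- to the old state $q_o$, with budget map $y\mapsto y+f_o(x)-\xi$, otherwise.

After increasing $U$ by $1+\max|f_o(x)|$, this is a budget process of polynomial size. Its value $V'$ agrees with $V$ on old states.

Let $E$ be the least nonnegative number such that
$$V(q,x,w)\le(1+\epsilon)^4\,V'(\langle q,x\rangle,0,w)+E|w|\qquad\text{for all }(q,x)\in C\text{ and all }w.$$
Compare equation (2) in the two processes. Successors outside $C$ are not critical, so (10) applies to them. Successors inside $C$ contribute an error of at most $E\sum_o|p_o\circ w|\le(1-\kappa)E|w|$. Hence $E\le(1-\kappa)E$, and so $E=0$.

Apply Theorem 2 to the second process, with the same $\xi$ and $\epsilon$. We obtain a controller admissible from $(\langle q_0,x_0\rangle,\xi)$, with a certified weighted gain
$$v\ge(1+\epsilon)^{-1}V'(\langle q_0,x_0\rangle,0,w_0)\ge(1+\epsilon)^{-5}V(q_0,x_0,w_0)\ge(1-\varepsilon)V(q_0,x_0,w_0).$$

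Run this controller in the original process from $(q_0,x_0)$. Inside $C$ it plays only actions whose original guards are met. When it leaves $C$, its budget in the second process is $\xi+f_o(x)-\xi=f_o(x)$, which is exactly its budget in the original process. It is therefore admissible, and its gains are unchanged. ∎

## E Formal Proof of Theorem 4

A play *ends* when it enters an observable sink with reward zero.

**(a)** A game of the form (1) becomes an MDP when the successors of each action are given equal probabilities. We must decide whether its worst-case value is at least a given $t'>0$.

Add a new initial state with two actions. The first pays $t=\gamma t'$ and ends the play. The second pays nothing and leads, with probability $1/2$ each, to the old initial state or to an observable state that pays $8t'$ and ends the play. If the answer is yes, then $\mathit{gVal}(t)\ge4t$. Otherwise the second action is forbidden and $\mathit{gVal}(t)=t$. A $\frac12$-approximation distinguishes these cases.

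**(b)** Take a Subset Sum instance $a_0,\dots,a_{n-1}$ with total $A$ and target $0\le T\le A$. Let $\gamma=1/2$. We state amounts after discounting; an amount at time $j$ is realized by a reward $2^j$ times as large.

In state $i$ the agent may *keep*, which pays $a_i$, or *spend*, which pays nothing. With probability $1/2$ the play proceeds to state $i+1$. Otherwise it ends with a final payment of $A$ after keeping, or $A+2(2^i+1)a_i$ after spending. The play also ends in state $n$.

Let $t=A-T$. A policy meets the threshold exactly when the items it spends always sum to at most $T$. Spending item $i$ raises the expectation by $2^{-i}\big((2^i+1)a_i-a_i\big)=a_i$. Hence $\mathit{gVal}(t)$ equals the expectation $E_0$ of always keeping, plus the largest subset sum not exceeding $T$. Taking $\varepsilon=1/(E_0+T+1)$ decides the instance.

**(c)** We use the hidden-clause idea of [PT87]. Given a CNF formula with $k$ clauses and $n$ variables, choose a hidden clause uniformly at random. The agent assigns the variables in turn, and the hidden state records whether the clause has been satisfied. At the end this bit is revealed and paid as a reward. For $t=0$, the value is $\gamma^n$ times the largest fraction of simultaneously satisfiable clauses. Taking $\varepsilon=1/(2k)$ decides satisfiability.

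**(d)** Take a Partition instance $a_0,\dots,a_{n-1}$ with total $A$, and a hidden bit that never changes. At step $i$ the agent names a bit. If it is the hidden one, the agent receives the unobserved reward $\gamma^{-i}a_i$, and otherwise nothing. The worst-case value is at least $A/2$ exactly when a partition exists. Now apply the construction of (a) in front of both initial states.

**(e)** We reduce from Product Partition, which is NP-hard [NBCK10] and was used for multiple-environment MDPs in [RS14]. Given positive integers $a_1,\dots,a_n$ with product $M^2$, for an integer $M\ge2$, it asks whether some subset has product $M$.

*One round.* A fresh uniform hidden bit is drawn. For $i=1,\dots,n$ the agent names a bit. If it names the hidden bit, an observable *success* occurs with probability $1-1/a_i$. We pad the round so that it always lasts $n+2$ steps. All belief supports have at most two states.

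Let $P_0$ be the product of the $a_i$ for which the agent names $0$ in the absence of success. The round fails with probability
$$\frac12\Big(\frac1{P_0}+\frac{P_0}{M^2}\Big)=\frac1M+\frac{(M-P_0)^2}{2P_0M^2}.$$
Put $p=1-1/M$ and $g=1/(2M^4)$. The best success probability is $p$ for a yes-instance, and at most $p-g$ for a no-instance.

*Amplification by the guarantee.* Put $H=2^{14}/g^2$ and $t=p-g/2$. Choose $\gamma$ of polynomial bit size such that $\Gamma=\gamma^{n+2}$ satisfies $1-\Gamma\le g^2/(16H)$. Rounds are repeated, and a successful round pays $(1-\Gamma)\gamma^{-(n+1)}$ in its last step. A success in round $j=0,1,\dots$ is thus worth $(1-\Gamma)\Gamma^j$.

Before any round the agent may instead end the play in one of two ways. It may *retire*, which pays $16/g$. Or it may *gamble*, which pays $H/\gamma$ one step later with probability $1/2$, and nothing otherwise. Retiring at once meets the threshold. Gambling meets it only if the payoff already collected is at least $t$.

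The payoff from rounds, minus the sum of its conditional means, is a martingale of variance at most $\sum_j(1-\Gamma)^2\Gamma^{2j}\le1-\Gamma$. By Kolmogorov's maximal inequality, the probability that it ever reaches $g/4$ in absolute value is at most $1/H$.

For a no-instance, the conditional means sum to at most $p-g$. A policy meeting the threshold therefore gambles with probability at most $1/H$, and
$$\mathit{gVal}(t)\le1+16/g+1\le18/g.$$

For a yes-instance, play $j$ optimal rounds, where $g/16\le\Gamma^j\le g/8$. Then gamble if the payoff collected is at least $t$, and retire otherwise. Retiring is then worth at least $1$, so the threshold is always met. The payoff collected has mean at least $p-g/8$, so the agent gambles with probability at least $1/2$. Hence
$$\mathit{gVal}(t)\ge\frac14\cdot\frac g{16}\cdot H=\frac{256}g.$$
A $\frac12$-approximation distinguishes the two cases. ∎

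## F Open Theoretical Problems

Theorem 4(c) excludes a running time polynomial in the width $k$, unless $\mathrm{NP}=\mathrm{coNP}$. It does not exclude a running time of $f(k)$ times a polynomial of fixed degree, and we do not know whether this can be achieved.

Our algorithm is deterministic and its guarantee holds on every play, but its controllers use randomness to reach the stated expectation. We do not know whether deterministic controllers of the same quality can be computed in polynomial time.
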